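\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof that Gradients with Target Noise\\ Reveal the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a linear regression can be read from the spread of its batch gradients. Jamshidi, Haitsiukevich and Puolam\"aki proved that if the variance of the target noise equals the batch size, then the empirical gradient covariance is $\epsilon$-close to the Hessian in operator norm, throughout a ball of radius of order $\sqrt d$ around the true parameter. We give a short proof of their theorem whose only cited ingredient is the scalar Bernstein inequality. The error is a quadratic polynomial both in the parameter and in the test direction. One coarse net therefore reduces the theorem to a bound on the sample variance of real random variables. The proof also gives a stronger statement: the required batch size falls from order $d^3/\epsilon^2$ to order $d/\epsilon$, which is sharp for this estimator, and the Hessian may be singular.
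\end{abstract}

\section{Introduction}\label{sec:intro}

A learner who sees only batch gradients can still learn about curvature, because the variation of the gradient from one batch to the next depends on the distribution of the inputs. \citet{jamshidi2026} showed how to exploit this: once the targets carry the right amount of noise, the covariance of the batch gradients estimates the Hessian, even far from the optimum. In this work, we give a simpler proof of their main theorem.

The setting is theirs. There are $k$ batches of $n$ samples, and all $nk$ samples are independent copies of
\begin{align}\label{eq:model}
y=x^\top w_0+\varepsilon,\qquad x\in SG_d(1),\qquad \varepsilon\sim\mathcal N(0,n).
\end{align}
Here $x$ is a centred sub-Gaussian vector in $\R^d$ with covariance $\Sigma$ (see Appendix~\ref{app:notation}), and $\varepsilon$ is independent of $x$. Batch $j$ has the loss $L^{(j)}(w)=\frac1{2n}\sum_{i=1}^n(w^\top x_i^{(j)}-y_i^{(j)})^2$, whose expected Hessian is $\Sigma$. With $\nabla L(w)=\frac1k\sum_j\nabla L^{(j)}(w)$, the estimator is
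\begin{align}\label{eq:Sg}
S_g(w)=\frac1k\sum_{j=1}^k\bigl(\nabla L^{(j)}(w)-\nabla L(w)\bigr)\bigl(\nabla L^{(j)}(w)-\nabla L(w)\bigr)^\top .
\end{align}
As in their Appendix~A.1, the accuracy $\epsilon$ and the failure probability $\delta$ lie in $(0,1)$.

\begin{problem}[Uniform recovery of $\Sigma$]
Given a radius $R$, find $n$ and $k$ for which, with probability at least $1-\delta$,
\[
\sup_{\|w-w_0\|_2\le R}\ \sup_{\|v\|_2\le1}\ \bigl|v^\top(S_g(w)-\Sigma)v\bigr|\le\epsilon .
\]
\end{problem}

The inner supremum is $\|S_g(w)-\Sigma\|_\op$. The difficulty is to handle the outer one with only $k=\mathcal O(d/\epsilon^2)$ batches. Two observations are enough.

\paragraph{Insight 1: The two suprema are of the same kind.}
Each batch gradient is affine in $w$. Hence $v^\top(S_g(w)-\Sigma)v$ has degree at most two in $w$, as it does in $v$. The net that is normally used for the operator norm can be used for $w$ as well, and its mesh does not depend on $\epsilon$.

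\paragraph{Insight 2: At one point and in one direction, the estimator is a sample variance.}
For fixed $w$ and $v$, the number $v^\top S_g(w)v$ is the sample variance of $k$ independent real variables. Each is a normalised sum of $n$ independent sub-exponential terms, so its tail is Gaussian up to height $\sqrt n$. With high probability none of the $k$ variables deviates that far.

\paragraph{Proof Idea.}
We apply Bernstein's inequality within each batch, apply it again across the batches, and take a union bound over the net.

\paragraph{Our Contributions.}
\textbf{(1)} We prove Theorem~4.1 of \citet{jamshidi2026} in full (Corollary~\ref{cor:original}) from scalar concentration alone. The complete argument is in Appendices~\ref{app:point}--\ref{app:main}.
\textbf{(2)} With no extra step, the argument covers every radius $R$, lowers the batch size from order $d^3/\epsilon^2$ to order $d/\epsilon$ in their setting, and removes their assumptions on $\lambda_{\min}(\Sigma)$ and on the size of $d$ (Theorem~\ref{thm:main}).
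\textbf{(3)} We check that the resulting dependence on $R$ is sharp (Corollary~\ref{cor:sharp}).

\section{Related Work}

Earlier work bears on the theorem itself, on the estimator, and on the tools in our proof.

\paragraph{The original proof}
The only earlier proof that we know is in Appendix~B.2 of \citet{jamshidi2026}. It expresses each gradient through the Hessian and the minimiser of its batch. It controls the Hessians with the sub-Gaussian sample covariance theorem, their inverses with Weyl's inequality, and the minimisers with Gaussian norm concentration, conditionally on the inputs. It then expands $S_g(w)$ into sixteen terms. Four auxiliary lemmas dispose of fifteen, and a net and Bernstein's inequality handle the last. We use only these last two tools and apply them to $S_g(w)$ directly, so all the preceding stages disappear.

Two elementary calculations that we repeat come from other parts of their paper: the population covariance of a batch gradient (their Lemma~4.2), and the fact that a projected gradient is a sum of products of sub-Gaussian variables (their Appendix~B.9). The rate $R^2/\epsilon$ is also theirs. They obtain it at a fixed $w$, using a covariance estimator designed for sub-exponential vectors and allowing logarithmic factors in $k$. A commented-out passage in their arXiv source conjectures the same rate for uniform recovery. Theorem~\ref{thm:main} confirms this whenever $R\ge1$ and $R^2/\epsilon\ge d+\log(k/\delta)$.

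\paragraph{Curvature from noisy labels}
The gradient covariance induced by label noise has been studied in analyses of stochastic gradient descent \citep{haochen2021,ziyin2022}. The Gauss--Newton--Bartlett estimator used by \citet{liu2024} obtains diagonal curvature from a batch gradient with resampled labels. Our concern is a finite-sample bound for the whole matrix that holds at all nearby parameters at once.

\paragraph{Nets and truncation}
Bounding a quadratic form on a net of constant mesh is standard \citep[Lemma~5.4]{vershynin2012}. Lemma~\ref{lem:net} is its inhomogeneous version, and an elementary case of the polynomial meshes of \citet{calvi2008}. The closest model for our argument is the proof of the restricted isometry property for low-rank matrices by \citet[Theorem~2.3]{candes2011}, which also passes from pointwise to uniform concentration without a logarithmic loss. Truncating before applying Bernstein's inequality is classical; see, e.g., \citet[Section~4]{dumbgen2010}. Our contribution is to see that these devices alone prove the theorem.

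\section{Warm-up: One Point and One Direction}

We first fix the parameter and the test direction. The error then consists of a deterministic bias $b$ and a small fluctuation.

\begin{lemma}\label{lem:point}
There are absolute constants $C_0\ge16$ and $c>0$ with the following property. Fix $u,v\in\R^d$ with $\|u\|_2^2\le n$ and $\|v\|_2\le1$, and put
\[
b=\frac1n\Var\bigl((u^\top x)(v^\top x)\bigr).
\]
Then $0\le b\le16\|u\|_2^2/n$. For each $\eta\in(0,1]$, the bound
\begin{align}\label{eq:point}
\bigl|v^\top(S_g(w_0+u)-\Sigma)v-b\bigr|\le 2\eta+C_0/n
\end{align}
fails with probability at most $4e^{-ck\eta^2}+2ke^{-cn}$.
\end{lemma}

The proof is in Appendix~\ref{app:point}. Because the failure probability is exponentially small, we can use the lemma at $e^{\mathcal O(d)}$ pairs $(u,v)$ at once. The next section shows that this is all we need.

\section{Gradient Covariance Recovers $\Sigma$ on a Whole Ball}

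Let $B$ be the closed unit ball of $\R^d$. The step from one point to all points is deterministic.

\begin{lemma}\label{lem:net}
There is a set $N\subset B$ with $|N|\le21^d$ such that every polynomial $p:\R^d\to\R$ of degree at most two satisfies $\max_B|p|\le2\max_N|p|$.
\end{lemma}

Using this lemma once for the parameter and once for the direction gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds in the model~\eqref{eq:model}. Let $\epsilon,\delta\in(0,1)$ and $R\ge0$, and suppose that
\begin{align}\label{eq:conditions}
n\ge C\left(\frac{1+R^2}{\epsilon}+d+\log\frac k\delta\right),
\qquad
k\ge C\,\frac{d+\log(1/\delta)}{\epsilon^2}.
\end{align}
Then, with probability at least $1-\delta$,
\[
\|S_g(w)-\Sigma\|_\op\le\epsilon\qquad\text{for all $w$ with }\|w-w_0\|_2\le R .
\]
\end{theorem}

The original theorem is the case $R=C_3\sqrt d$, since each of $1/\epsilon$, $d/\epsilon$ and $d+\log(k/\delta)$ is at most $d^2(d+\log(k/\delta))/\epsilon^2$.

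\begin{corollary}[Theorem~4.1 of \citealp{jamshidi2026}]\label{cor:original}
Fix any $C_3>0$, and put $C_1=C$ and $C_2=(2+C_3^2)C$. If
\[
n\ge C_2\,d^2\bigl(d+\log(k/\delta)\bigr)/\epsilon^2
\qquad\text{and}\qquad
k\ge C_1\bigl(d+\log(1/\delta)\bigr)/\epsilon^2,
\]
then with probability at least $1-\delta\ge1-4\delta$ the bound $\|S_g(w)-\Sigma\|_\op\le\epsilon$ holds simultaneously for all $w$ with $\|w-w_0\|_2\le C_3\sqrt d$.
\end{corollary}

Two remarks complete the comparison.

(i) The original statement also treats $\lambda_{\min}(\Sigma)$ as a constant and assumes $d\ge C_4\log(2k/\delta)$. Neither assumption is needed. Under the second one, our condition on $n$ at $R=C_3\sqrt d$ asks only for a constant multiple of $d/\epsilon$.

(ii) \citet{jamshidi2026} remark that unequal batches are allowed, and the same is true here. Suppose batch $j$ has size $n_j$ and noise variance $n_j$. Then Theorem~\ref{thm:main} holds with $n=\min_jn_j$; see the end of Appendix~\ref{app:point}.

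\section{Recovery of $\Sigma$ Fails with Smaller Batches}

The bias $b$ in Lemma~\ref{lem:point} can be as large as its upper bound, up to a constant. This gives a finite-sample counterpart of the Gaussian calculation in Lemma~5.1 of \citet{jamshidi2026}. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:sharp}
Let $x\sim\mathcal N(0,I)$, let $n$ and $k$ satisfy \eqref{eq:conditions} with $R=0$, and fix $w$ with $\|w-w_0\|_2^2=n\epsilon$. Then $\|S_g(w)-\Sigma\|_\op\ge7\epsilon/4$ with probability at least $1-\delta$.
\end{corollary}

If $n\le R^2/\epsilon$, such a point lies in the ball of radius $R$. Hence the term $R^2/\epsilon$ in \eqref{eq:conditions} cannot be reduced by more than a constant factor.

\section{Conclusion and Future Work}

Uniform recovery of the Hessian follows from a bound on a scalar sample variance, because the estimator is quadratic in the parameter. At the radius of order $\sqrt d$ in the original theorem, this route also finds the correct order of the batch size.

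Two questions remain. First, we have not shown that the term $d+\log(k/\delta)$ in the batch size is necessary. It enters only through the truncation, and it matters only when it exceeds $(1+R^2)/\epsilon$. Second, the gradients of a non-linear model are not affine in $w$, so an extension to such models would need a substitute for Lemma~\ref{lem:net}.

\appendix

\section{PRELIMINARIES}

\subsection{Notation}\label{app:notation}

A centred real variable $\xi$ belongs to $SG(\sigma^2)$ if $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. The parameters $\sigma^2$ add over independent sums. Markov's inequality gives $\Prob(|\xi|>s)\le2e^{-s^2/(2\sigma^2)}$, and integrating this tail gives $\E\xi^4\le16\sigma^4$. A centred vector $x$ belongs to $SG_d(1)$ if $v^\top x\in SG(\|v\|_2^2)$ for all $v\in\R^d$. We call a real variable $\xi$, centred or not, \emph{$K$-sub-exponential} if $\Prob(|\xi|>s)\le4e^{-s/K}$ for all $s\ge0$.

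\subsection{Useful Prior Results}

We use one result without proof.

\begin{theorem}[Bernstein's inequality]\label{thm:bernstein}
For every $K>0$ there is $c_K\in(0,1/2]$ such that, if $\xi_1,\dots,\xi_m$ are independent and $K$-sub-exponential, then for all $t\ge0$
\[
\Prob\Bigl(\Bigl|\frac1m\sum_{i=1}^m(\xi_i-\E\xi_i)\Bigr|>t\Bigr)\le2\exp\bigl(-c_K\,m\min\{t^2,t\}\bigr).
\]
\end{theorem}

This is Corollary~5.17 of \citet{vershynin2012}. To match the conventions, note that a probability is at most its square root, so $\Prob(|\xi_i|>s)\le2e^{-s/(2K)}$. By (5.14) there, the sub-exponential norm of $\xi_i$ is $\mathcal O(K)$, and centring at most doubles that norm.

\section{PROOFS}

\subsection{Proof of Lemma~\ref{lem:point}}\label{app:point}

\begin{proof}
For a sample $(x,\varepsilon)$, put
\[
Z=(v^\top x)\cdot\frac{u^\top x-\varepsilon}{\sqrt n},
\qquad\text{so that}\qquad
v^\top\nabla L^{(j)}(w_0+u)=\frac1{\sqrt n}\sum_{i=1}^nZ_i^{(j)} .
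\]
Let $Y_j$ be this projected gradient minus its expectation $v^\top\Sigma u$. The $Y_j$ are independent and centred, and
\begin{align}\label{eq:variance}
v^\top S_g(w_0+u)v=\frac1k\sum_{j=1}^kY_j^2-\Bigl(\frac1k\sum_{j=1}^kY_j\Bigr)^2,
\qquad
\E Y_j^2=\Var Z=v^\top\Sigma v+b .
\end{align}
The last equality holds because $\varepsilon$ is independent of $x$, with mean $0$ and variance $n$. By the Cauchy--Schwarz inequality, $0\le nb\le\bigl(\E(u^\top x)^4\,\E(v^\top x)^4\bigr)^{1/2}\le16\|u\|_2^2$.

\emph{Within a batch.} Since $\|u\|_2^2\le n$, both factors of $Z$ belong to $SG(2)$. If $|Z|>s$, one of them exceeds $\sqrt s$ in absolute value, so $\Prob(|Z|>s)\le4e^{-s/4}$. Put $a=c_4$. Theorem~\ref{thm:bernstein} with $m=n$ and $t=\sqrt{s/n}$ gives
\begin{align}\label{eq:tail}
\Prob(Y_j^2>s)\le2\exp\bigl(-a\min\{s,\sqrt{ns}\}\bigr),\qquad s\ge0 .
\end{align}
The minimum equals $s$ for $s\le n$, so we truncate at $n$ and set $W_j=\min\{Y_j^2,n\}$. By \eqref{eq:tail}, the truncation changes little:
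\begin{align}\label{eq:truncation}
\Prob(W_j\ne Y_j^2)\le2e^{-an},
\qquad
0\le\E Y_j^2-\E W_j\le\int_n^\infty2e^{-a\sqrt{ns}}\,ds\le\frac4{a^2n}.
\end{align}

\emph{Across the batches.} Both $W_j$ and $Y_j$ are $(1/a)$-sub-exponential. Indeed, \eqref{eq:tail} gives $\Prob(W_j>s)\le2e^{-as}$. Since $\min\{s^2,s\sqrt n\}\ge s-1$ and $a\le1/2$, it also gives $\Prob(|Y_j|>s)\le2e^{a}e^{-as}\le4e^{-as}$. Put $c=\min\{a,c_{1/a}\}$. By Theorem~\ref{thm:bernstein} with $m=k$ and $t=\eta$, and by \eqref{eq:truncation}, we have
\[
\Bigl|\frac1k\sum_{j=1}^k(W_j-\E W_j)\Bigr|\le\eta,
\qquad
\Bigl|\frac1k\sum_{j=1}^kY_j\Bigr|\le\eta,
\qquad
W_j=Y_j^2\ \text{ for all }j,
\]
except with probability at most $4e^{-ck\eta^2}+2ke^{-cn}$. When these hold, \eqref{eq:variance} and \eqref{eq:truncation} bound the left side of \eqref{eq:point} by $\eta+\eta^2+4/(a^2n)$. The lemma follows with $C_0=4/a^2\ge16$.
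\end{proof}

For batches of sizes $n_j\ge n$ and noise variances $n_j$, define $Z$ in batch $j$ with $n_j$ in place of $n$. The projected gradients still have the common mean $v^\top\Sigma u$, and \eqref{eq:tail} still holds. The rest is unchanged, with $b$ replaced by $\frac1k\sum_jnb/n_j\le b$.

\subsection{Proof of Lemma~\ref{lem:net}}

\begin{proof}
Let $N$ be a maximal subset of $B$ whose points are more than $1/10$ apart. The balls of radius $1/20$ around them are disjoint and lie in $\frac{21}{20}B$, so $|N|\le21^d$. By maximality, every point of $B$ is within $1/10$ of $N$.

Write $p(z)=p(0)+g^\top z+z^\top Az$ with $A$ symmetric, and let $M=\max_B|p|$. The identities
\[
g^\top z=\frac{p(z)-p(-z)}2,\qquad z^\top Az=\frac{p(z)+p(-z)}2-p(0)
\]
give $\|g\|_2\le M$ and $\|A\|_\op\le2M$. Hence $\|\nabla p(z)\|_2=\|g+2Az\|_2\le5M$ on $B$. Comparing a maximiser of $|p|$ with a nearest point of $N$ gives $M\le\max_N|p|+M/2$.
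\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $C=\max\{8C_0,2048/c\}$ and $\eta=\epsilon/16$. For every realisation of the data,
\[
Q(z,v)=v^\top\bigl(S_g(w_0+Rz)-\Sigma\bigr)v
\]
is a polynomial of degree at most two in $z$ for fixed $v$, and in $v$ for fixed $z$. Applying Lemma~\ref{lem:net} to each variable in turn gives
\begin{align}\label{eq:reduction}
\sup_{\|w-w_0\|_2\le R}\|S_g(w)-\Sigma\|_\op=\max_{B\times B}|Q|\le4\max_{N\times N}|Q| .
\end{align}
By \eqref{eq:conditions} we have $R^2\le n$, so Lemma~\ref{lem:point} applies with $u=Rz$ to each $(z,v)\in N\times N$. By a union bound, all these pairs satisfy
\[
|Q(z,v)|\le2\eta+C_0(1+R^2)/n\le\epsilon/4,
\]
except with probability at most
\begin{align}\label{eq:union}
21^{2d}\bigl(4e^{-ck\eta^2}+2ke^{-cn}\bigr)\le6\delta\,\bigl(441e^{-8}\bigr)^d\le\delta .
\end{align}
Here we used $ck\eta^2\ge8d+\log(1/\delta)$ and $cn\ge8d+\log(k/\delta)$, both of which follow from \eqref{eq:conditions}. With \eqref{eq:reduction}, this proves the theorem.
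\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
Apply Lemma~\ref{lem:point} with $u=w-w_0$, $v=u/\|u\|_2$ and $\eta=\epsilon/16$. Since $v^\top x$ is standard normal, $b=\epsilon\Var((v^\top x)^2)=2\epsilon$. As in the preceding proof, $2\eta+C_0/n\le\epsilon/4$, and by \eqref{eq:union} the failure probability is at most $\delta$. Outside the failure event, $v^\top(S_g(w)-\Sigma)v\ge2\epsilon-\epsilon/4$.
\end{proof}

\end{document}
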